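# When Can Rare Large Gradients Be Ignored?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Nguyen, Phan, Kalagnanam and Scheinberg analyzed stochastic gradient descent (SGD) when all but a fraction $q$ of the stochastic gradients at the solution have squared norm at most $\epsilon$. Their bounds also grow with the squared size $M$ of the remaining gradients. We determine how far any method can improve these bounds, by finding the minimax error for strongly convex and convex objectives.

For $L$-smooth convex losses with a $\mu$-strongly convex mean, the answer changes at exactly $q=\mu/(2L)$. Below this value, a neighborhood independent of $M$ can be reached at a linear rate. At and above it, tuned SGD is optimal if $M$ bounds the large gradients on average. If $M$ bounds them almost surely and $\epsilon=0$, the optimal squared error after $n$ samples has order $n^{-3/2}$ at the threshold and $(2q-\mu/L)/n$ above it. The lower bounds hold for arbitrary estimators, and first-order methods attain them in every dimension.

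## 1 Introduction and Motivation

We study the problem
$$\min_{w\in\mathbb R^d}\ \{F(w)=\mathbb E[f(w;\xi)]\},$$
given $n$ independent samples of $\xi$. It covers expected risk minimization, and also empirical risk minimization with uniform sampling.

Let $w_*$ be a solution and $g_*=\nabla f(w_*;\xi)$. Nguyen et al. [1] reported that $g_*$ is small for most samples in many learning problems. They introduced
$$p_\epsilon=\mathbb P\{\|g_*\|^2\le\epsilon\},\qquad M_\epsilon=\mathbb E\big[\|g_*\|^2\ \big|\ \|g_*\|^2>\epsilon\big].$$
For strongly convex $F$ and $1-p_\epsilon\le\epsilon$, they proved that SGD with step size $\eta\le 1/(2L)$ satisfies
$$\mathbb E\|w_t-w_*\|^2\le(1-\mu\eta)^t\|w_0-w_*\|^2+\frac{2\eta}{\mu}(1+M_\epsilon)\,\epsilon .\tag{1}$$

Their proofs use these quantities only to bound $\sigma^2=\mathbb E\|g_*\|^2$ by $\epsilon+(1-p_\epsilon)M_\epsilon$. The role of $\sigma^2$ is well understood [2, 3, 4, 5]. Tuned SGD has squared error $O(\sigma^2/(\mu^2n))$, which is optimal when only $\sigma^2$ is known [6]. Recent instance-dependent lower bounds also have order $1/n$ [7]. These lower bounds place no constraint on $p_\epsilon$, so they leave open whether it carries further information.

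An example shows that it does. Let $f(w;\xi)=\frac12a(w-y)^2$, where $a\in\{0,1\}$ is a fair coin and $y\in[-1,1]$ is independent of $a$. Then $w_*=\mathbb Ey$. Suppose we know that $\mathbb P\{y\ne w_*\}\le\phi$.

1. If $\phi<1/2$, the most frequent observed value equals $w_*$, except with exponentially small probability.
2. If $\phi=1/2$, two values $\pm r$ may each occur about half the time. Their frequencies are known only to within $n^{-1/2}$. This leaves room for mass $n^{-1/2}$ at $\pm1$, whose imbalance decides which of $\pm r$ is the mean. The imbalance cannot be detected when $r^2\approx n^{-3/2}$.
3. If $\phi>1/2$, there is room for mass $2\phi-1$, and the same reasoning gives $r^2\approx(2\phi-1)/n$.

**Main observation.** *Two candidate solutions can each declare a different fraction $q$ of the losses exceptional. Together these losses supply curvature at most $2qL$. The surplus $2qL-\mu$ determines how much probability can be spent on large gradients that hide which candidate is correct.*

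Linear convergence in the presence of a few outliers is not new. Exact interpolation is treated in [8], and filtering methods for corrupted losses in [9, 10, 11, 12]. Closest is the work of Gupta and Vaidya [9], who cap gradient norms to tolerate Byzantine agents. Their sufficient condition for identifiability (Claim 1 there) becomes $q<\mu/(2L)$ in our notation.

In those papers, outliers are excluded from the objective. Here they belong to it, so they carry information, and the rates at and above the threshold depend on using it. Mean estimation with a subset of low-variance samples [13] is also related, but it assumes Gaussian noise.

Our contributions are as follows.

- We find the minimax error under bounds on $p_\epsilon$ and $M_\epsilon$. The dependence on $M_\epsilon$ in (1) can be removed if and only if $q<\mu/(2L)$.
- We find the minimax error when $\|g_*\|$ is bounded, uniformly through the threshold and without logarithmic losses. It includes regimes of order $n^{-3/2}$ and $n^{-2/3}$.
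- We find the minimax error for convex objectives, and prove an impossibility result under the nonconvex assumption of [1].

Section 2 states the results, Section 3 compares the threshold with the measurements in [1], and Section 4 concludes. All proofs are in the Appendix.

## 2 Optimal Convergence Rates of Stochastic Gradient Algorithms

Except in Section 2.2, every $f(\cdot;\xi)$ is convex and $L$-smooth. We assume $\mathbb E\nabla f(w;\xi)=\nabla F(w)$, and methods start at $w_0=0$.

**Definition 1.** Fix $0<q\le1/4$, $M>0$, $0\le\epsilon\le M$ and $D>0$. Consider problems in which $F$ is $\mu$-strongly convex, $\|w_*\|\le D$ and $1-p_\epsilon\le q$.

- $\mathcal P_{\rm avg}$ consists of those with $(1-p_\epsilon)M_\epsilon\le qM$.
- $\mathcal P_{\max}\subset\mathcal P_{\rm avg}$ consists of those with $\|g_*\|^2\le M$ almost surely.

Both ways of bounding the large gradients appear in [1]. For each class, put
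$$\mathcal R_n=\inf_{\hat w}\ \sup\ \mathbb E\|\hat w-w_*\|^2 .$$

The estimator knows the parameters of the class and sees $n$ sampled losses in full. Our lower bounds use one-dimensional quadratic losses. Our upper bounds hold for every $d$ and use one gradient per sample.

The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to absolute constants. In a two-sided bound, $e^{-\Theta(t)}$ means $e^{-ct}$ in the upper bound and $e^{-Ct}$ in the lower bound.

Our methods combine SGD with the following routine, stated for $L=1$. Here $\operatorname{clip}_\rho$ is the projection onto the ball of radius $\rho$ about the origin.

> **Algorithm 1: clipped SGD in a ball**
>
> **Input:** $y_0$, step size $\eta$, clipping level $\rho$, discarding level $H$, radius $R$, length $T$.
>
> **For** $t=0,\dots,T-1$:
> 1. Draw $\xi_t$ and compute $g_t=\nabla f(y_t;\xi_t)$.
> 2. If $\|g_t\|>H$, set $y_{t+1}=y_t$. Otherwise set $y_{t+1}=y_t-\eta\operatorname{clip}_\rho(g_t)$.
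> 3. If $\|y_{t+1}-y_0\|>R$, stop and report an *exit*.
>
> **Return** the last iterate.

Clipping with restarts [14] and geometric step decay [15] are standard. We borrow the doubling and halving of $R$ from probabilistic trust-region methods [16].

### 2.1 Convex objectives

We begin with $\mu>0$, and write
$$\kappa=L/\mu,\qquad m=n/\kappa,\qquad \lambda=2q\kappa,\qquad\gamma=(1-\lambda)_+,\qquad x=(\kappa n\epsilon/M)^{1/3}.$$
The threshold is $\lambda=1$.

**Assumption 1.** We have $\kappa\ge2$, $D\ge\sqrt M/\mu$, and $n\ge\max\{1/q,\ C_0\kappa\log(LD/\sqrt M)\}$ for a sufficiently large absolute constant $C_0$.

Thus the prior radius does not already solve the problem, the sample can contain large gradients, and SGD has time to forget its starting point.

**Theorem 1.** *Under Assumption 1, with the convention $\epsilon/0=\infty$,*
$$\mathcal R_n(\mathcal P_{\rm avg})\asymp\frac{\epsilon}{\mu^2n}+\min\Big\{\frac{qM}{\mu^2n},\ \frac{\epsilon}{(\mu-2qL)_+^2}\Big\}+\frac{qM}{\mu^2n}\,e^{-\Theta(\gamma^2m)} .$$
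*Moreover, if $q<\mu/(2L)$, then for every $n$ there is a method that needs no bound on $M_\epsilon$ and satisfies*
$$\mathbb E\|\hat w-w_*\|^2\lesssim D^2e^{-c\gamma^2n/\kappa}+\frac{\epsilon}{(\mu-2qL)^2}.\tag{2}$$

The regime emphasized in [1] is $q=\epsilon$. There, tuned SGD gives $\epsilon(1+M)/(\mu^2n)$.

**Corollary 1.** *Let $q=\epsilon$, let Assumption 1 hold, and let $n\ge C\kappa\log(2+M)$. Then*
$$\mathcal R_n(\mathcal P_{\rm avg})\asymp\frac{\epsilon}{\mu^2n}\cdot\begin{cases}\min\{1+M,\ n\},&\epsilon\le\mu/(4L),\\ 1+M,&\epsilon\ge\mu/(2L).\end{cases}$$

The hard problems for Theorem 1 use very rare, very large gradients. When these are excluded, the transition has a finer structure.

**Theorem 2.** *Under Assumption 1, with the convention $0/0=0$,*
$$\mathcal R_n(\mathcal P_{\max})\asymp\frac{\epsilon}{\mu^2n}+\frac{M}{\mu Ln}\min\{\lambda,\Phi\},\qquad \Phi=(\lambda-1)_++\frac{x^3}{(x+\gamma)^2}+\frac{e^{-\Theta(\gamma^2m)}}{\sqrt m}.$$

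**Corollary 2.** *Under Assumption 1, $\mathcal R_n(\mathcal P_{\max})$ has the following orders.*

| Regime | Minimax squared error |
|---|---|
| $\epsilon=0,\ q<\frac{\mu}{2L}$ | $\frac{M}{L^2}\left(\frac\kappa n\right)^{3/2}e^{-\Theta(\gamma^2n/\kappa)}$ |
| $\epsilon=0,\ q=\frac{\mu}{2L}$ | $\frac{M}{L^2}\left(\frac\kappa n\right)^{3/2}$ |
| $\epsilon=0,\ q>\frac{\mu}{2L}$ | $\frac{M}{L^2}\left(\frac\kappa n\right)^{3/2}+\left(2q-\frac\mu L\right)\frac{M}{\mu^2n}$ |
| $q=\frac{\mu}{2L},\ m^{-1/2}\le x\le1$ | $\frac{\epsilon^{1/3}}{\mu^2}\left(\frac{M}{\kappa n}\right)^{2/3}$ |

The upper bound at the threshold rests on a dichotomy. If very large gradients are rare, then $\sigma^2$ is small and SGD is already accurate. If they are frequent, they can be recognized and discarded, which moves the remaining problem below the threshold. One choice of parameters in Algorithm 1 handles both cases, without estimating their frequency.

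SGD alone does not obtain these gains.

**Proposition 1.** *Let $D\ge\sqrt M/\mu$. Consider SGD with any deterministic step sizes, batch sizes and averaging weights, using $n$ samples. Its worst-case squared error on $\mathcal P_{\max}$ is at least $qM/(2\mu^2n)$.*

Now let $\mu=0$, with $w_*$ in Definition 1 being some minimizer. Let $\mathcal E_n$ be the minimax value of $\mathbb EF(\hat w)-F(w_*)$.

**Theorem 3.** *For both classes and every $n\ge1/q$,*
$$\mathcal E_n\asymp\frac{LD^2}{n}+\min\Big\{LD^2,\ \ D\sqrt{\frac{\epsilon+qM}{n}},\ \ qLD^2+D\sqrt\epsilon\Big\}.$$

The middle entry comes from Theorem 2 of [1] with its best step size. That result is therefore optimal until it exceeds one of the other two entries, which do not involve $M$.

### 2.2 Nonconvex objectives

For nonconvex problems, [1] assumes that $F$ is $L$-smooth and that the inequality
$$\mathbb E\|\nabla f(w;\xi)-\nabla f(w_*;\xi)\|^2\le N\|\nabla F(w)\|^2\tag{3}$$
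holds on average along the trajectory. The constant $N$ now takes the place of $\kappa$.

**Theorem 4.** *Let $N\ge2$ and $L,B>0$. For every $n$ and every estimator, there is a problem such that:*

- *$F$ is $L$-smooth and $F(0)-\inf F\le B$;*
- *(3) holds at every $w$;*
- *$g_*$ is bounded and $\mathbb P\{g_*\ne0\}\le1/(2N)$;*
- *$\mathbb E\|\nabla F(\hat w)\|^2\ge cLB$.*

So once $2N(1-p_\epsilon)$ may reach $1$, no guarantee independent of $M_\epsilon$ improves on the trivial bound $\|\nabla F(0)\|^2\le2LB$ by more than a constant factor.

## 3 Numerical Comparison

We ran no new experiments. The following values are computed from the rounded entries of Table 2 in [1], at $\epsilon=10^{-3}$.

| Data set and network | $1-p_\epsilon$ | $N$ | $2N(1-p_\epsilon)$ |
|---|---|---|---|
| MNIST, feed-forward | 0 | 6500 | 0 |
| MNIST, convolutional | 0 | 6083 | 0 |
| CIFAR10, convolutional | 0 | 1205 | 0 |
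| SVHN, convolutional | 0.0001 | 8068 | 1.6 |
| CIFAR100, convolutional | 0.005 | 984 | 9.8 |
| SVHN, feed-forward | 0.0006 | 12000 | 14.4 |

Theorem 4 is a worst-case statement and does not predict how these networks train. It does show that $p_\epsilon\ge99.5\%$ is not enough for a guarantee independent of $M_\epsilon$ at the measured values of $N$.

## 4 Conclusions

The fraction of small gradients at the solution carries information that their variance does not. For strongly convex objectives, its value is governed by $2qL/\mu$, and Theorems 1 and 2 quantify it on both sides of the threshold.

Our methods use the parameters of the class, and we have not studied adaptation to them. For nonconvex objectives we prove only a lower bound. Whether $q<1/(2N)$ suffices there is not settled here.

# Appendix

Dividing the losses by $L$, we take $L=1$. Put $s=\sqrt\epsilon$. For $\mu>0$,
$$m=\mu n,\qquad q=\frac{\lambda\mu}2,\qquad\frac{qM}{\mu^2n}=\frac{\lambda M}{2m},\qquad\frac{\epsilon}{\mu^2}=\frac{x^3M}{m}.\tag{4}$$

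Call a sample *good* if $\|g_*\|\le s$, and *bad* otherwise. At a point $w$, write $z=w-w_*$ and $h=\nabla f(w;\xi)-g_*$. Cocoercivity and strong convexity [17] give
$$\|h\|^2\le\langle h,z\rangle\le\|z\|^2,\qquad\mathbb E\langle h,z\rangle=\langle\nabla F(w),z\rangle\ge\mu\|z\|^2.\tag{5}$$

The methods for the minimax bounds in Theorems 1 and 2 use at most $22n$ gradients. Running them with $\lfloor n/22\rfloor$ in place of $n$ changes only the constants. For large $C_0$, Assumption 1 gives, also after this replacement,
$$m\ge16,\qquad D^2e^{-m/2}\le M/m^2\lesssim qM/(\mu^2n).\tag{6}$$

## Useful Lemmas

The first two lemmas are standard; see [4] and [18].

**Lemma 1.** *After $2n$ steps, SGD with step sizes independent of $\sigma$ has mean squared error at most $D^2e^{-m/2}+8\sigma^2/(\mu^2n)$.*

*Proof.* Let $e_t$ be the mean squared error. By (5) and $\|h+g_*\|^2\le2\|h\|^2+2\|g_*\|^2$, a step with $\eta\le1/2$ gives
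$$e_{t+1}\le(1-\mu\eta)e_t+2\eta^2\sigma^2.$$
After $n$ steps with $\eta=1/2$, the error is at most $D^2e^{-m/2}+\sigma^2/\mu$.

Restart the index and take $n$ steps with $\eta_t=2/(\mu(t+t_0))$, where $t_0=4/\mu$. Induction gives $e_t\le\max\{t_0e_0,\,8\sigma^2/\mu^2\}/(t+t_0)$, which implies the claim. ∎

**Lemma 2.** *Given three independent estimates with mean squared error at most $v$, let $y$ be a member of a closest pair. Then $\mathbb E\|y-w_*\|^4\le243v^2$.*

*Proof.* Let $r_1,r_2,r_3$ be the errors and $\bar r$ their median. A closest pair is at distance at most $2\bar r$ and contains a point with error at most $\bar r$. So $\|y-w_*\|\le3\bar r$. Finally, $\bar r^4\le\sum_{i<j}r_i^2r_j^2$. ∎

**Lemma 3.** *Let $q\le\mu$. Run Algorithm 1 from a fixed $y_0$, and put $r_t=\|y_t-w_*\|$. Assume one of the following:*

- *(a) $H=\infty$. In this case put $\pi=0$.*
- *(b) $H=3R$, $r_0\le R$ and $s\le R$. In this case put $\pi=\mathbb P\{\|g_*\|>5R\}$.*

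*Let $a=\mu-2q+\pi$, and suppose that*
$$\eta\le1,\qquad\eta^2\mu T\le1,\qquad\eta Ts\le\rho,\qquad\eta Ta\ge-1.\tag{7}$$
*Then there is a random variable $\Xi\ge0$ with $\mathbb E\Xi^2\le81$ such that every iterate produced satisfies*
$$r_t\le(r_0-\eta\rho\,a_+t)_++\rho\,\Xi .$$

*Proof.* In case (b), call a sample *huge* if $\|g_*\|>5R$. Huge samples are bad. Every query point has $r_t\le2R$, so good samples are never discarded and huge ones always are. In case (a), no sample is huge or discarded.

Let $\mathbb E_t$ denote expectation given the past. At $y_t$, put $\tau=\langle h,z\rangle/r_t^2$, with $\tau=1$ if $r_t=0$. By (5), $\tau\in[0,1]$ and $\mathbb E_t[\tau\mathbf 1_{\rm good}]\ge\mu-q$. Choose $\omega\in[0,1]$, depending only on the past, with $\mathbb E_t[\omega\tau\mathbf 1_{\rm good}]=\mu-q$. Define
$$Y_t=\begin{cases}(1-\eta/2)\,\omega\tau&\text{for a good sample},\\0&\text{for a huge sample},\\-1&\text{otherwise}.\end{cases}$$
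The last case has probability at most $q-\pi$. Hence $\mathbb E_tY_t\ge a-\eta\mu/2$ and $\mathbb E_tY_t^2\le\mu$.

We claim that
$$r_t\ge\rho\quad\Longrightarrow\quad r_{t+1}\le r_t-\eta\rho Y_t+\eta s.\tag{8}$$
For bad samples this is immediate, since a step has length at most $\eta\rho$ and huge samples cause no step.

For a good sample, $\|h\|\le r_t$ gives $\operatorname{clip}_\rho(h)=\theta h$ with $\rho/r_t\le\theta\le1$. By (5),
$$\|z-\eta\theta h\|\le r_t\sqrt{1-\eta(2-\eta)\theta\tau}\le r_t-\eta(1-\eta/2)\rho\tau .$$
Clipping is 1-Lipschitz, so replacing $h$ by $g_t=h+g_*$ costs at most $\eta s$. This proves (8).

Let $S_t=\sum_{k<t}(Y_k-\mathbb E_kY_k)$, frozen when the algorithm stops, and let $S^*=\max_t|S_t|$. Doob's inequality gives $\mathbb E(S^*)^2\le4\mu T$.

Fix $t$, and let $j\le t$ be the least index such that $r_k\ge\rho$ for all $j\le k<t$. Either $j=0$, or $r_{j-1}<\rho$ and so $r_j\le2\rho$. Summing (8) and using (7),
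$$r_t\le r_j-\eta\rho\,a_+(t-j)+\tfrac52\rho+2\eta\rho S^* .$$
The lemma follows with $\Xi=5+2\eta S^*$, whose $L^2$ norm is at most $9$. ∎

**Lemma 4.** *Let $\gamma>0$. Suppose we are given a point $y$ and a number $v>0$ with $\mathbb E\|y-w_*\|^4\le v^2$. Using $n$ further gradients and no bound on $M_\epsilon$, we can find $\hat w$ with*
$$\mathbb E\|\hat w-w_*\|^2\lesssim ve^{-c\gamma^2m}+\epsilon/(\gamma\mu)^2 .$$

*Proof.* For a large absolute constant $K$, set
$$T=\Big\lceil\frac{4K^2}{\gamma^2\mu}\Big\rceil,\qquad\eta=\frac{2K}{\gamma\mu T},\qquad R_{\min}=\frac{2K^2s}{\gamma\mu}.$$
Start at $y$ with $R=\max\{\sqrt v,R_{\min}\}$, and perform $\lfloor n/T\rfloor$ rounds. Each round runs Algorithm 1 from the current point with $H=\infty$ and $\rho=R/K$. The next radius is $R'=2R$ after an exit, and $R'=\max\{R/2,R_{\min}\}$ otherwise.

Here $a=\gamma\mu$, the conditions (7) hold, and $\eta\rho aT=2R$. Let $r$ and $r'$ be the errors before and after a round. Define
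$$V=\max\{R^2,\ (4r)^4/R^2\}\ \ge\ 16r^2,$$
and define $V'$ in the same way from $r'$ and $R'$.

Call the round *successful* if $\rho\Xi\le R/20$. Given the past, it fails with probability at most $81\cdot400/K^2$.

*Successful round with an exit.* We have $R<r+r'$ and $r'\le r+R/20$. So $r>19R/40$ and $r'\le21r/19$. Both $4R^2$ and $(4r')^4/(4R^2)$ are then at most $\frac12(4r)^4/R^2$. Thus $V'\le V/2$.

*Successful round without an exit.* We have $r-R\le r'\le(r-2R)_++R/20$. This forces $r<2R$, and hence $r'\le R/20$. Thus $V'\le\max\{R^2/4,R_{\min}^2\}$.

*Any round.* We have $r'\le r+2R$ and $R/2\le R'\le2R$. Both $4r$ and $R$ are at most $(VR^2)^{1/4}$, so $V'\le4\cdot9^4V$.

For $K$ large enough, these cases give $\mathbb EV'\le\frac34\mathbb EV+R_{\min}^2$. Initially $\mathbb EV\le257v+R_{\min}^2$. There are at least $\gamma^2m/(5K^2)-1$ rounds, and the claim follows. ∎

**Lemma 5.** *Let $\delta=(\lambda-1)_++x+m^{-1/2}$, and suppose that $\delta\le1$ and (6) holds. On $\mathcal P_{\max}$, a method using $7n$ gradients has mean squared error $O(\delta M/m)$.*

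*Proof.* Obtain $y_0$ from Lemmas 1 and 2. Then run Algorithm 1 once, with
$$R^2=\delta M,\qquad\rho^2=\frac{\delta M}m,\qquad\eta=\frac1{\delta m},\qquad T=n,\qquad H=3R .$$
For the analysis, put $\pi=\mathbb P\{\|g_*\|>5R\}$ and $k=1+\pi/(\delta\mu)$. The method does not use $k$.

We check the conditions of Lemma 3.

- Since $\delta\le1$, we have $\lambda\le2$, so $q\le\mu$.
- Since $\delta\ge m^{-1/2}$, we have $\eta\le1$ and $\eta^2\mu T\le1$.
- Since $\delta\ge x$, (4) gives $s\le\delta\mu\rho\le R$. As $\eta T=1/(\delta\mu)$, this gives $\eta Ts\le\rho$.
- Finally, $\eta Ta=(1-\lambda)/\delta+k-1\ge k-2\ge-1$.

Also $\pi\le q\le\mu$ gives $k\le2\sqrt m$, that is, $k\rho\le2R$.

Splitting the samples at $\|g_*\|=s$ and $\|g_*\|=5R$ yields
$$\sigma^2\le\epsilon+25qR^2+\pi M\le26\,k\delta\mu M .$$
Lemmas 1 and 2, with (6), therefore give
$$\mathbb Er_0^4\lesssim k^2\rho^4.\tag{9}$$

Condition on $y_0$, and let $r$ be the final error. There are three cases.

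- If $r_0>R/4$, then $r\le r_0+2R\le9r_0\le72\,r_0^2/(k\rho)$.
- If $r_0\le R/4$ and there is an exit, then $r>3R/4\ge3r_0$. Lemma 3 gives $r\le r_0+\rho\Xi$, so $r\le\frac32\rho\Xi$.
- If $r_0\le R/4$ and there is no exit, Lemma 3 and $\eta Ta\ge k-2$ give
$$r\le(r_0-k\rho)_++\rho(\Xi+2)\le\frac{r_0^2}{4k\rho}+\rho(\Xi+2).$$

Hence $\mathbb Er^2\lesssim\rho^2+\mathbb Er_0^4/(k\rho)^2$. By (9), this is $O(\rho^2)$. ∎

The lower bounds use Le Cam's two-point method [19, Chapter 2].

**Lemma 6.** *Let $P_\pm$ be laws on a finite set of losses on $\mathbb R$, with minimizers $\pm r$. Suppose that $\Delta=1-\sum\sqrt{P_+P_-}\le3/4$. Then every estimator satisfies*
$$\max_\pm\mathbb E_\pm(\hat w\mp r)^2\ge\tfrac12r^2e^{-4n\Delta}.$$

*Proof.* We have $(\hat w-r)^2+(\hat w+r)^2\ge2r^2$. So the average of the two risks is at least $r^2\sum\min\{P_+^n,P_-^n\}$. By Cauchy–Schwarz, this sum is at least $\frac12(1-\Delta)^{2n}$. Finally, $1-\Delta\ge e^{-2\Delta}$. ∎

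Below, $P_-$ is always the image of $P_+$ under $w\mapsto-w$, and losses are specified by their derivatives.

**Lemma 7.** *Let $\mu\le1/2$, $1/n\le q\le\min\{\mu,1/4\}$ and $D\ge\sqrt M$. Let $0<u\le\lambda/2$ and $0\le\chi\le1$ satisfy $\chi^2u\le x^3$. Put $\pi=1/n$ for $\mathcal P_{\rm avg}$, and $\pi=\max\{\mu u,1/n\}$ for $\mathcal P_{\max}$. Then*
$$\mathcal R_n\gtrsim\frac{Mu}{m}e^{-4A},\qquad A=\big(m(1-\lambda-\chi)+n\pi\big)_+ .$$
*If $\chi=0$ and $\lambda\le1$, this also holds with $A=2m(\gamma+\pi/\mu)^2$.*

*Proof.* Put $r^2=Mu/(72m)$. Let $G^2=qMn/8$ for $\mathcal P_{\rm avg}$, and $G^2=M/4$ for $\mathcal P_{\max}$. Since $m\ge1$ and $\mu u\le q\le\mu$, both cases satisfy
$$r\le\min\{G,D\},\qquad\pi\le q,\qquad9\mu^2r^2n\le\pi G^2 .$$
Define
$$\beta=q-\pi,\qquad\alpha=\max\{\beta,\ \mu(1-\chi)-q\},\qquad b=\frac{\mu\chi}{1-\alpha-q},\qquad\theta=\frac{r(2\beta+\pi+\mu\chi)}{\pi G}.$$
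We have $\alpha+q\le1/2$, so $b\le2\mu\chi\le1$. Also $2\beta+\pi+\mu\chi\le3\mu$, so $\pi\theta^2\le1/n$ and $\theta\le1$. Let $P_+$ be the following law.

| Derivative | Probability | Derivative at $w=r$ |
|---|---|---|
| $w-r$ | $\alpha$ | $0$ |
| $w+r$ | $\beta$ | $2r$ |
| $w-G$ | $\pi(1+\theta)/2$ | $r-G$ |
| $w+G$ | $\pi(1-\theta)/2$ | $r+G$ |
| $bw$ | $1-\alpha-q$ | $br$ |

All five losses are convex and 1-smooth. We have $F''=\alpha+q+\mu\chi\ge\mu$, and the choice of $\theta$ gives $F'(r)=0$.

By (4) and $\chi^2u\le x^3$, we have $br\le s$. So only the middle three rows can be bad, and their total probability is $q$. For $\mathcal P_{\max}$, we have $|g_*|\le2G=\sqrt M$. For $\mathcal P_{\rm avg}$, we have $(1-p_\epsilon)M_\epsilon\le4qr^2+4\pi G^2\le qM$. Thus $P_\pm$ lie in the required class.

Finally,
$$\Delta=(\sqrt\alpha-\sqrt\beta)^2+\pi\big(1-\sqrt{1-\theta^2}\big)\le(\sqrt\alpha-\sqrt\beta)^2+\frac1n\le\frac34 .$$
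Here $(\sqrt\alpha-\sqrt\beta)^2\le\alpha-\beta=(\mu(1-\lambda-\chi)+\pi)_+$. If $\chi=0$ and $\lambda\le1$, then $\alpha\ge\mu/2$, and so also
$$(\sqrt\alpha-\sqrt\beta)^2\le(\alpha-\beta)^2/\alpha\le2\mu(\gamma+\pi/\mu)^2 .$$
For either choice of $A$ we get $n\Delta\le A+1$. Apply Lemma 6. ∎

**Lemma 8.** *Under Assumption 1, both classes satisfy $\mathcal R_n\gtrsim\epsilon/(\mu^2n)$. If $\lambda>2$, both also satisfy $\mathcal R_n\gtrsim qM/(\mu^2n)$.*

*Proof.* For the first claim, give the derivatives $\mu w\mp s/2$ probabilities $(1\pm n^{-1/2})/2$. The minimizer is $s/(2\mu\sqrt n)\le D$, every sample is good, and $\Delta\le1/n$. Apply Lemma 6.

For the second claim, pass to the subclass with smoothness constant $L'=\mu/q<1$, for which $\lambda=2$. After rescaling, Lemma 7 applies with $u=1$, $\chi=0$ and $A=0$. It gives the order $M/(\mu L'n)=qM/(\mu^2n)$. ∎

## Proof of Theorem 1

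*Upper bound.* We have $\sigma^2\le\epsilon+qM$. By Lemma 1 and (6), SGD has error $O((\epsilon+qM)/(\mu^2n))$. This suffices if $\gamma=0$ or $qM/n\le\epsilon/\gamma^2$.

Otherwise apply Lemma 2, and then Lemma 4 with $v=C(\epsilon+qM)/(\mu^2n)$. Since $\gamma\mu=\mu-2qL$, this gives the stated bound. Inequality (2) is Lemma 4 with $y=0$ and $v=D^2$.

*Lower bound.* Lemma 8 gives the first term and settles the case $\lambda>2$. For $\lambda\le2$, use Lemma 7 twice.

- Take $\chi=\gamma$ and $u=\min\{\lambda/2,\,x^3/\gamma^2\}$, with $u=\lambda/2$ if $\gamma=0$. Then $A\le1$, and (4) gives the second term. If $u=0$, there is nothing to prove.
- If $\gamma>0$, take $\chi=0$ and $u=\lambda/2$. Then $A=2m(\gamma+1/m)^2\le4\gamma^2m+4$, which gives the third term. If $\gamma=0$, the third term equals the second. ∎

## Proof of Theorem 2

*Upper bound.* SGD gives the bound with $\lambda$ in place of $\min\{\lambda,\Phi\}$. It remains to obtain the bound with $\Phi$.

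Let $\delta$ be as in Lemma 5. We can always attain mean squared error of order
$$\frac{\epsilon}{\mu^2n}+\frac{\delta M}{m}.\tag{10}$$
For $\delta\le1$ this is Lemma 5. For $\delta>1$ we have $\lambda\le2\delta$, so SGD suffices.

Suppose that $\gamma\le\max\{x,m^{-1/2}\}$. If $x\ge m^{-1/2}$, the second term of $\Phi$ is at least $x/4$. Otherwise $\gamma^2m\le1$, and the third term has order $m^{-1/2}$. In both cases $\delta\lesssim\Phi$, so (10) is enough.

Suppose instead that $\gamma>\max\{x,m^{-1/2}\}$. Then $\delta\le2\gamma$. Applying Lemmas 2 and 4 to the estimator in (10) gives error of order
$$\frac{\epsilon}{\mu^2n}+\frac Mm\Big(\gamma e^{-c\gamma^2m}+\frac{x^3}{\gamma^2}\Big).$$
Now use $\gamma e^{-c\gamma^2m}\lesssim m^{-1/2}e^{-c\gamma^2m/2}$ and $x^3/\gamma^2\le4x^3/(x+\gamma)^2$.

*Lower bound.* Lemma 8 gives the term $\epsilon/(\mu^2n)$ and settles the case $\lambda>2$. Let $\lambda\le2$. We apply Lemma 7 once for each nonzero term of $\Phi$, noting that $n\pi\le mu+1$.

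1. If $\lambda>1$, take $u=\lambda-1$ and $\chi=0$. Then $A\le1$.
2. Take $u=\min\{\lambda/2,\,x^3/(x+\gamma)^2\}$ and $\chi=(1-\lambda+u)_+\le1$. Since $u\le x$, we have $\chi\le\gamma+x$, so $\chi^2u\le x^3$. Again $A\le1$.
3. For the last term we may assume $\lambda\le1$, since lowering $q$ to $\mu/2$ shrinks the class. Take $u=\min\{\lambda/2,\,m^{-1/2}\}$ and $\chi=0$. As $q\ge1/n$, we have $u\ge1/m$ and $\pi=\mu u$. So $A=2m(\gamma+u)^2\le4\gamma^2m+4$.

In the third case, $u\ge m^{-1/2}e^{-\gamma^2m}$. Indeed, if $u<m^{-1/2}$, then $\gamma\ge1/2$ by (6), and $1/m\ge m^{-1/2}e^{-m/4}$.

The largest of the three bounds is at least a constant times $(M/m)\min\{\lambda,\Phi\}$. ∎

## Proof of Theorem 3

*Upper bound.* The point $0$ has excess risk at most $D^2/2$. By (5), averaged SGD with $\eta\le1/2$ has excess risk at most $D^2/(\eta n)+2\eta(\epsilon+qM)$, as in [1, Theorem 2]. Optimizing $\eta$ gives the middle entry.

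For the last entry we may assume $s\le D$. Run SGD with $\eta=1/2$, projected onto the ball of radius $D$. Let $r_t$ be the error. By (5), a good sample gives
$$r_{t+1}^2\le r_t^2-\tfrac12\langle h,z\rangle+2sD+\tfrac12s^2 .$$
Any sample gives
$$r_{t+1}^2\le4D^2\le r_t^2-\tfrac12\langle h,z\rangle+4D^2.$$
Take expectations, use $\langle\nabla F(w),z\rangle\ge F(w)-F(w_*)$, and sum over $t$. The average iterate has excess risk at most $2D^2/n+8qD^2+5sD$.

*Lower bound.* We give three laws in $\mathcal P_{\max}$. Each has minimizer $D$, constant curvature $F''=\nu$, and $\Delta\le1/n$. By Lemma 6, each shows that $\mathcal E_n\gtrsim\nu D^2$.

1. Take the derivative $w-D$ with probability $1/n$, and $0$ otherwise. This gives $D^2/n$.
2. If $s>0$, let $\nu=\min\{1,\,s/(2D\sqrt n)\}$. Take $\nu w\mp s/2$ with probabilities $(1\pm2\nu D/s)/2$. This gives $\min\{D^2,\,sD/\sqrt n\}$.
3. Let $G=\sqrt M/2$ and
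$$\nu=\min\Big\{\frac GD\sqrt{\frac qn},\ \ q\min\{1,G/D\}+(1-q)\min\{1,s/D\}\Big\}.$$
Write $\nu=qb_1+(1-q)b_0$, with $0\le b_1\le\min\{1,G/D\}$ and $0\le b_0\le\min\{1,s/D\}$. Put $\theta=\nu D/(qG)\le(qn)^{-1/2}$. Take $b_1w\mp G$ with probabilities $q(1\pm\theta)/2$, and $b_0w$ otherwise. Since $q\ge\sqrt{q/n}$, this gives $\min\{D\sqrt{qM/n},\ qD^2+\min\{D^2,sD\}\}$.

The sum of these three bounds is at least a constant times the stated expression. ∎

## Proof of Theorem 4

Extra samples can only help, so assume $n\ge2N$. Use the laws of Lemma 7 for $\mathcal P_{\rm avg}$, with $\mu=1/N$, $q=\mu/2$, $\epsilon=0$, $\chi=0$ and $u=1/2$. Then $F''=\mu$ and $n\Delta\le2$. Since $M$ is free, $r$ can be any positive number.

By (5), $\mathbb Eh^2\le\mu z^2=NF'(w)^2$, which is (3). Multiply the losses by $L/\mu$, which preserves (3), and choose $r$ with $Lr^2/2=B$. Lemma 6 gives $\mathbb EF'(\hat w)^2\gtrsim L^2r^2=2LB$ under one of the two laws. ∎

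## Proof of Proposition 1

Take the derivative $\mu(w-D)+g_*$, where $g_*=\pm\sqrt M$ with probability $q/2$ each and $g_*=0$ otherwise. Starting from $0$, the output is $\sum_{i=1}^na_i(D-g_{*,i}/\mu)$ for deterministic weights $a_i$. With $S=\sum_ia_i$, its mean squared error is
$$(1-S)^2D^2+\frac{qM}{\mu^2}\sum_ia_i^2\ \ge\ \big[(1-S)^2+S^2\big]\frac{qM}{\mu^2n}\ \ge\ \frac{qM}{2\mu^2n}.\qquad∎$$

## Proof of Corollaries 1 and 2

With $q=\epsilon$, Theorem 1 reads
$$\mathcal R_n(\mathcal P_{\rm avg})\asymp\frac{\epsilon}{\mu^2n}\Big[1+\min\{M,\,n/\gamma^2\}+Me^{-\Theta(\gamma^2m)}\Big].$$
In the first case of Corollary 1, $\gamma\ge1/2$ and the last term is at most $1$. In the second case, $\gamma=0$.

For Corollary 2, we have $x=0$ in the first three rows. The upper bounds follow from Theorem 2 with $\Phi$. The lower bounds follow from cases 1 and 3 in its proof, together with Lemma 8. In the last row, $\lambda=1$ and $\Phi\asymp x\le1$, while $\epsilon/(\mu^2n)\le Mx/m$ by (4). ∎
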